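\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Real}{\mathfrak{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\rn}[1]{\lVert#1\rVert_{*}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
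\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\Read}{\mathsf{read}}
\newcommand{\Test}{\mathsf{test}}

\title{\bfseries One accumulator suffices: residual neural networks with optimal memory for semilinear heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
\noindent
Residual neural networks (ResNets) approximate solutions of high-dimensional semilinear heat
equations with polynomially many parameters. The known constructions carry one accumulator for
each level of a multilevel Picard recursion, and the number of levels grows with the accuracy. We
ask how much information the shortcut connections must carry besides the spatial variable, and we
prove that asymptotically they need no more room than the answer itself. For Lipschitz
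nonlinearities, sigmoidal activations, initial values in Barron's class, and all $\xi,\eta>0$, we
construct ResNets with a single scalar accumulator, one neuron per block, and at most
$Ch^{-(2+\xi)}$ blocks, where $C$ does not depend on the dimension $d$. The accumulator may be
rounded after every block to a grid of mesh $h$ which extends at most $\eta$ beyond the range of
the solution. The $L^2$-error then exceeds that of rounding the exact solution once by at most
$\eta h$. The exponent $2$ is optimal. For ridge sums, the known bound
$C d^{4+\xi}\varepsilon^{-(3+\xi)}$ on the number of parameters improves to
$C d^{2}\varepsilon^{-(2+\xi)}$.
\end{abstract}

\section{Introduction}

\subsection{The problem and the main result}

Whatever a residual neural network (ResNet) remembers from one block to the next is held in the
state passed along its shortcut connections. We determine how large this state has to be when the
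network approximates the solution of a semilinear heat equation. Let $T\in(0,\infty)$ and
$d\in\N$, let $f\colon\R\to\R$ be Lipschitz continuous, let $u$ solve
\begin{equation}\label{eq:pde}
  \partial_t u=\tfrac12\Delta_x u+f(u)\quad\text{on }(0,T]\times\R^d,\qquad u(0,\cdot)=g,
\end{equation}
and write $u_T=u(T,\cdot)$.

Mukhammadiev \& Salimova~\cite{MS} proved that ResNets approximate $u_T$ to accuracy $\varepsilon$
without the curse of dimensionality. Their networks add up the terms of a multilevel Picard (MLP)
estimator in an accumulator which travels alongside the spatial variable $x$. Before $f$ can be
applied to an inner estimator, that estimator is summed in an accumulator of its own. With $N$
Picard levels the state therefore reaches dimension $d+N+1$ (see
\cite[Lemma~2.5 and Proposition~4.9]{MS}), and $N$ is at least of order
$\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The accumulators also have to be far more precise
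than the result, since they receive summands of order $\varepsilon^2$ or smaller. This leads to
the following question.
\begin{quote}
\emph{How many accumulators does a ResNet need for~\eqref{eq:pde}, and how many bits must they
hold?}
\end{quote}
The two parts belong together, because a stack of numbers can be packed into the digits of one
real number (cf.~\cite{SS}). For the MLP recursion, direct packing takes on the order of
$N\log(1/\varepsilon)$ bits. The only evident lower bound is the $\log_2(1/\varepsilon)-O(1)$ bits
occupied by the output.

Our main result, Theorem~\ref{thm:main} below, shows that this lower bound is attained, and with a
nearly optimal number of neurons. We use the recurrence
\begin{equation}\label{eq:net}
  s_k=s_{k-1}+c_k\,a\big(\langle w_k,x\rangle+\beta_k s_{k-1}+b_k\big)+e_k,
  \qquad k\in\{1,\dots,n\},
\end{equation}
with a scalar accumulator $s_k$, a sigmoidal activation $a$, and output $s_n$. It differs from a
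network with one hidden layer only by the weights $\beta_k$, which let each neuron see the running
sum. Let $\xi,\eta\in(0,1]$, let $\nu$ be any Borel probability measure on $\R^d$, and let $g$
belong to Barron's class $\cB_d(B)$. This class contains all ridge sums
$\sum_j\psi_j(\langle w_j,x\rangle)$ with continuous profiles and
$\sum_j(\sup\abs{\psi_j}+\TV(\psi_j))\le B$, whatever the number of terms. For every small $h>0$ we
obtain a network~\eqref{eq:net} with
\[
  n\le C\,h^{-(2+\xi)}
  \qquad\text{and}\qquad
  \norm{u_T-s_n}_{L^2(\nu)}\le\norm{\dist(u_T,h\Z)}_{L^2(\nu)}+\eta h,
\]
where $C$ is independent of $d$, $\nu$, and $h$. The error bound remains true if, after
\emph{every} block, the accumulator is rounded to the grid
$h\Z\cap[\inf u_T-\eta,\sup u_T+\eta]$.

No function with values in $h\Z$ has an error below the first term on the right-hand side. In
particular, accuracy $\varepsilon$ is reached with one accumulator of
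$\log_2(1/\varepsilon)+O(1)$ bits. Remark~\ref{rem:states} shows that even the leading constant in
the number of accumulator values is sharp, and Proposition~\ref{prop:lower} shows that the exponent
$2$ cannot be lowered. For general initial values with polynomial-size network surrogates, one
accumulator of $O(\log(2d/\varepsilon))$ bits still suffices (Corollary~\ref{cor:general}).

These are existence results, and the constant $C$ which our proof produces is very large. The
rounding applies to the state passed between blocks. Each block is evaluated exactly.

\subsection{Network approximations for semilinear PDEs}

Hutzenthaler et al.~\cite{HJKNW} showed that MLP approximations compute a point value of
$u_T$ at cost $\varepsilon^{-(2+\xi)}$, up to a polynomial factor in $d$. Feedforward networks of
polynomial size were derived from them in~\cite{HJKN}; see~\cite{CHW,AJKP} for extensions. ResNets
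were treated by Baggenstos \& Salimova~\cite{BS} for linear Kolmogorov equations, in~\cite{MS}
for~\eqref{eq:pde}, and by Neufeld \& Nguyen~\cite{NN} for gradient-dependent nonlinearities. In
the last work, too, each nested sum enlarges the state \cite[Lemma~3.5]{NN}.

For ridge sums with a fixed number of terms, a subclass of the sigmoidal activations, and
nonlinearities which are constant near $\pm\infty$, \cite[Theorem~5.1(ii)]{MS} gives
$C d^{4+\xi}\varepsilon^{-(3+\xi)}$ parameters. With the same way of counting, in which every entry
of a shortcut matrix is a parameter, our networks have $Cd^2\varepsilon^{-(2+\xi)}$ parameters.
Only $Cd\,\varepsilon^{-(2+\xi)}$ of them are nonzero. Up to $\xi$, the number of neurons is the
one which Barron's theorem~\cite{Barron92,Barron93} provides for the initial value alone. Our lower
bounds concern the whole class $\cB_d(B)$. A fixed number of ridges makes the problem
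low-dimensional, and we claim no optimality of the exponent in that case.

\subsection{Narrow residual networks and computation with little memory}

Universal approximation is known for networks of width $d+1$ (Hanin \& Sellke~\cite{HS}) and for
ResNets with one neuron per block (Lin \& Jegelka~\cite{LJ}; see also~\cite{ZZY}). These theorems
give no polynomial bound for~\eqref{eq:pde}. The exchange between depth and precision in quantized
residual computations is studied in~\cite{Sol,PS}, and low-precision arithmetic in multilevel Monte
Carlo methods in~\cite{HG,MCS}.

The closest result on memory is due to Wu, Wang \& Deng~\cite{WWD}. They estimate a single
Bernoulli or Gaussian mean $\mu$ to accuracy $\varepsilon$ from $O(\varepsilon^{-2})$ samples with
$O(\varepsilon^{-1})$ states and arbitrary state transitions. They measure $2^k\mu$ modulo one by
modular counters, amplify the measurements by runs in the manner of Cover~\cite{Cover}, and recover
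$\mu$ from the highest frequency downward. The last step is also familiar from Kitaev's phase
estimation~\cite{Kitaev}. Lemma~\ref{lem:amp} and the first two steps in the proof of
Proposition~\ref{prop:mean} are versions of these devices.

Three further difficulties arise here: the expectations are nested to unbounded depth, a block may
contain only one neuron, and no constant factor may be lost in the final number of states. Our
proof handles them as follows. Section~\ref{sec:calculus} translates computations on small integers
into one-neuron blocks. In Lemma~\ref{lem:phase} we evaluate a multilevel Monte Carlo
estimator~\cite{Heinrich,Giles} modulo one. The identity $\frac1{Q(Q+1)}=\frac1Q-\frac1{Q+1}$
replaces each counter by two passes with a much smaller counter; Chinese remaindering has been used
in this spirit for branching programs~\cite{ST}. As a result, taking an expectation multiplies the
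memory by an absolute constant (Proposition~\ref{prop:mean}). On a short time interval the
contraction of the Picard map cancels this constant, so the recursion may be arbitrarily deep
(Proposition~\ref{prop:rec}). Throughout, only the fractional part of an estimate is stored, and
its integer part is recomputed when needed. The memory is therefore independent of the size of the
data, and a rescaling shrinks it to an arbitrarily small fraction of the output range
(Proposition~\ref{prop:program}). Saving space by recomputation and modular register updates is a
classical idea in complexity theory; see~\cite{BC,CM}.

\section{A calculus of accumulator networks and programs}\label{sec:calculus}

This section introduces the networks and an integer model of them, for which we prove four
composition rules.

\paragraph{Notation conventions.}
\begin{center}
\small
\renewcommand{\arraystretch}{1.18}
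\begin{tabular}{@{}lp{11.5cm}@{}}
\hline
$[p]$ & the set $\{0,1,\dots,p-1\}$, for $p\in\N$\\
$\sg(r)$ & $1$ if $r>0$, and $-1$ if $r\le0$\\
$\TV(\psi)$ & the total variation of $\psi\colon\R\to\R$\\
$\TT$, $\abs{\cdot}_\TT$ & the circle $\R/\Z$ and the distance to $0$ in it\\
$\rn{Y}$ & $\sup_{x\in\R^d}(\E[\abs{Y(x)}^2])^{1/2}$, for a random function $Y$\\
$\Real_a(\Psi)$, $\Real_a^\GG(\Psi)$ & the exact and the rounded realization; see Definition~\ref{def:net}\\
\hline
\end{tabular}
\end{center}
Ties in the choice of a nearest point are broken by a fixed rule.

\subsection{Accumulator ResNets}

\begin{definition}[Accumulator ResNets]\label{def:net}
We call $a\in C(\R,\R)$ \emph{sigmoidal} if it has finite limits $a_-\neq a_+$ at $-\infty$ and
$+\infty$, and we then put $\widetilde a=(a-a_-)/(a_+-a_-)$. An \emph{accumulator ResNet} $\Psi$ of
length $n$ consists of $s_0\in\R$ and of weights $w_k\in\R^d$ and $\beta_k,b_k,c_k,e_k\in\R$ for
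$k\in\{1,\dots,n\}$. Its \emph{realization} $\Real_a(\Psi)$ is the map $x\mapsto s_n$ given
by~\eqref{eq:net}. For a finite set $\GG\subseteq\R$ containing $s_0$, the \emph{rounded
realization} $\Real_a^\GG(\Psi)$ is defined in the same way, with the right-hand side
of~\eqref{eq:net} replaced by the nearest element of $\GG$ for every $k$.
\end{definition}

In the language of \cite[Definition~2.2]{MS}, this is a ResNet with state $(x,s)\in\R^{d+1}$,
identity shortcuts, and residual branches of architecture $(d+1,1,d+1)$, together with the maps
$x\mapsto(x,s_0)$ and $(x,s)\mapsto s$. In the count used there, each block has $d^2+5d+5$
parameters.

\subsection{Accumulator programs}

Fix a translation-invariant set of Borel functions $\chi\colon\R^d\to\{0,1\}$, called
\emph{queries}.

\begin{definition}[Programs and their cost]\label{def:prog}
A \emph{program} is a finite list of instructions which, given $x\in\R^d$, act in order on an
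integer $s$. The instructions are
\[
  \Read(c,\chi)\colon\ s\mapsto s+c\,\chi(x),
  \qquad\qquad
  \Test(c,\theta)\colon\ s\mapsto s+c\,\ind{s\ge\theta},
\]
where $c\in\Z$, $\theta\in\N_0$, and $\chi$ is a query. Let $N\in[0,\infty)$ and $S\in\N$. A
function $X\colon\R^d\to\N_0$ has \emph{cost} $(N,S)$ if some program with at most $N$ instructions
takes $0$ to $X(x)$ for every $x$, with all values of $s$ in $[S]$. We call $N$ the length and $S$
the memory.
\end{definition}

Thus memory is measured in values of $s$ rather than in bits. Queries and the constants $0$ and $1$
have cost $(1,2)$, and translating a function does not change its cost.

\begin{lemma}[Lift]\label{lem:lift}
Let $X$ have cost $(N,S)$ and let $p\in\N$. Then a program of length at most $N$ takes every
$r\in[p]$ to $r+pX(x)$, with all values in $[pS]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Multiply every $c$ and every $\theta$ in the program for $X$ by $p$. For $r\in[p]$ and
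$\sigma\in\Z$ we have $r+p\sigma\ge p\theta$ if and only if $\sigma\ge\theta$. Hence the new program
is at $r+p\sigma$ whenever the old one is at $\sigma$.
\end{proof}

The next proof treats the possible values from the largest to the smallest, as in~\cite{LJ}.

\begin{lemma}[Composition]\label{lem:comp}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em,itemsep=2pt,topsep=2pt]
\item Let $X\colon\R^d\to[p]$ and $X'\colon\R^d\to[p']$ have costs $(N,S)$ and $(N',S')$, and let
$F\colon[p]\times[p']\to[Z]$. Then $F(X,X')$ has cost
$\big(N+N'+pp'+1,\ \max\{S,\,pS',\,Z+pp'\}\big)$.
\item A conjunction or disjunction of at most $m\in\N$ Boolean functions of cost $(N,S)$ with
$N\ge1$, some of which may be negated, has cost $(7mN,6S)$.
\item Every Boolean function of $m\in\N$ queries has cost $(49m2^m,72)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
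For (i), compute $X$, pass to $X+pX'$ by Lemma~\ref{lem:lift}, and add $Z$ by $\Test(Z,0)$. Regard
$F$ as a function of $y=X+pX'\in[pp']$, and apply $\Test(F(y)-Z-y,\,Z+y)$ for $y=pp'-1,\dots,0$.
The first threshold to be met is the one with $y=X+pX'$. It produces $F(X,X')<Z$, so no later
threshold is met. For (ii), start from a constant and apply (i) at most $m$ times with $p=p'=Z=2$.
This gives cost $(1+m(N+5),\max\{2S,6\})$. For (iii), apply (ii) twice to the disjunctive normal
form.
\end{proof}

Part~(i) also covers functions of $X$ alone, with $X'=0$ of cost $(0,1)$. Our estimators will
consist of a stored part $X$ and a part $G$ which is never stored.

\begin{definition}[Split cost]\label{def:split}
A function $V\colon\R^d\to\R$ has \emph{split cost} $(N,S)$ with $q$ \emph{cases} if $V=F(G,X)$ for
some $p\in\N$, $F\colon[q]\times[p]\to\R$, $G\colon\R^d\to[q]$, and $X\colon\R^d\to[p]$, where $X$
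has cost $(N,S)$ and all indicators $\ind{G=i}$ have a cost $(N',S')$ satisfying
\[
  q\,(N'+p)\le N\qquad\text{and}\qquad p\,S'\le S.
\]
\end{definition}

Translating $V$, or applying an arbitrary function $\R\to\R$ to it, preserves its split cost and
its number of cases. For this reason we shall need no network surrogate of $f$.

\begin{lemma}[Modular update]\label{lem:add}
Let $V\colon\R^d\to\Z$ have split cost $(N,S)$ and let $Q\in\N$. Then a program of length at most
$4N$ takes every $r\in[Q]$ to $(r+V(x))\bmod Q$, with all values in $[2QS]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
We may take $F$ integer-valued. Put $v_{i,y}=F(i,y)\bmod Q$. By Lemma~\ref{lem:lift} we first pass
from $r$ to $r+2QX\in[2Qp]$. For each $i\in[q]$ in turn, add $2Qp\,\ind{G=i}$ by
Lemma~\ref{lem:lift}, and then apply
\[
  \Test\big(v_{i,y}-2Qp,\ 2Q(p+y)\big),\qquad y=p-1,\dots,0.
\]
If $G\ne i$, nothing changes. If $G=i$, the first threshold to be met is the one with $y=X$. The
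value then becomes $r+v_{G,X}+2QX$, which lies in $[2Qp]$ again, so no later threshold is met.
After the loop, $2p$ copies of $\Test(-Q,Q)$ reduce the value modulo $Q$. The length is at most
$N+q(N'+p)+2p\le4N$, and all values are below $2Q\max\{S,pS'\}=2QS$.
\end{proof}

In the last rule the memory is added to the size of the output range instead of being multiplied
by it.

\begin{lemma}[Writing the output]\label{lem:write}
If $V\colon\R^d\to[Z]$ has split cost $(N,S)$ with $q$ cases, then $V$ has cost $(14qN,\,Z+8S)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:write}]
We may take $F$ with values in $[Z]$. By Lemma~\ref{lem:comp}(i), the function
$X_i=(X+1)\ind{G=i}$ has cost $(N+N'+2p+1,\max\{S,3p+1\})$, and hence cost $(4N,4S)$. In its
program, replace every $\Test(c,\theta)$ by $\Test(c,Z+\theta)$ and every $\Read(c,\chi)$ by
\[
  \Read(4S,\chi),\qquad\Test(c,\,Z+4S),\qquad\Read(-4S,\chi).
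\]
These three instructions fix every value in $[Z]$, and they send $Z+\sigma$ to $Z+\sigma+c\chi(x)$
for $\sigma\in[4S]$. The modified program therefore fixes every value in $[Z]$ and takes $Z$ to
$Z+X_i$, with all values in $[Z+8S]$. Append to it
\[
  \Test\big(F(i,y-1)-Z-y,\ Z+y\big),\qquad y=p,\dots,1.
\]
The result fixes every value in $[Z]$, fixes $Z$ if $G\ne i$, and takes $Z$ to $V$ if $G=i$. Start
with $\Test(Z,0)$ and run these programs for all $i\in[q]$. The length is at most
$1+q(12N+p)\le14qN$.
\end{proof}

\section{Semilinear heat equations and coarse approximations}\label{sec:pde}

We now fix the equation and the queries through which its initial value is read.

\begin{setting}[Semilinear heat equation with sampled initial value]\label{set:pde}
Let $d\in\N$ and $T,L,B\in(0,\infty)$, and let $f\colon\R\to\R$ satisfy $\Lip(f)\le L$ and
$\abs{f(0)}\le B$. Let $\pi$ be a probability measure on a measurable space $\Theta$, let
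$\mathfrak g\colon\Theta\times\R^d\to\R$ be measurable, and put
\begin{equation}\label{eq:g}
  g(x)=B\int_\Theta\sg\big(\mathfrak g(\vartheta,x)\big)\,\pi(d\vartheta).
\end{equation}
The queries are the functions $x\mapsto\ind{\mathfrak g(\vartheta,x+z)>0}$ with
$\vartheta\in\Theta$ and $z\in\R^d$. Let $\mathbf W$ be a standard Brownian motion in $\R^d$, and
let $u$ be the mild solution of~\eqref{eq:pde}, that is, the bounded measurable function with
$u(0,\cdot)=g$ and
\begin{equation}\label{eq:mild}
  u(t,x)=\E[u(r,x+\mathbf W_{t-r})]+\int_r^t\E\big[f(u(\tau,x+\mathbf W_{t-\tau}))\big]\,d\tau,
  \qquad 0\le r\le t\le T.
\end{equation}
Write $u_T=u(T,\cdot)$ and, for $h,\eta>0$,
\begin{equation}\label{eq:grid}
  \GG_{h,\eta}=h\Z\cap[\inf u_T-\eta,\ \sup u_T+\eta].
\end{equation}
\end{setting}

Banach's fixed point theorem gives a unique bounded solution of~\eqref{eq:mild} for $r=0$, and the
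semigroup property gives the identity for all $r$. By Gr\"onwall's inequality,
$\abs u\le R_0:=e^{LT}(1+T)B$.

\begin{definition}[Barron's class, cf.~\cite{Barron92}]
Let $\cB_d(B)$ be the set of all functions~\eqref{eq:g} with $\Theta=\R^d\times\R$ and
$\mathfrak g((w,b),x)=\langle w,x\rangle+b$.
\end{definition}

\begin{lemma}[Ridge sums]\label{lem:ridge}
Let $w_1,\dots,w_J\in\R^d$, and let $\psi_1,\dots,\psi_J\in C(\R,\R)$ satisfy
$\sum_j(\sup\abs{\psi_j}+\TV(\psi_j))\le B$. Then $\sum_j\psi_j(\langle w_j,\cdot\rangle)\in\cB_d(B)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
We have $\psi_j(r)=\frac12(\psi_j(-\infty)+\psi_j(\infty))+\frac12\int\sg(r-b)\,d\psi_j(b)$. The
measure $d\psi_j$ has no atoms, so in the integral against its negative part we may replace
$-\sg(r-b)$ by $\sg(b-r)$. The constants $\pm1$ arise from $w=0$. This represents the ridge sum by
a positive measure of mass at most $B$. Divide any missing mass equally between the constants $1$
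and $-1$.
\end{proof}

\subsection{Two auxiliary estimates}

A random function is said to have a given cost, or split cost, if each of its realizations does.
All random functions below are built by explicit measurable operations from finitely many
independent random variables. They are jointly measurable in $x$, in these variables, and in the
time parameter where there is one. The following two lemmas are proved in
Appendix~\ref{app:aux}.

\begin{lemma}[Coarse estimators]\label{lem:coarse}
In Setting~\ref{set:pde} there is a function $M\colon(0,\infty)\to\N$, depending only on $T,L,B$,
with the following property. For all $\delta>0$ and $t\in[0,T]$ there is a random function $U$ with
$\rn{U-u(t,\cdot)}\le\delta$, each realization of which is a function of $M(\delta)$ queries.
\end{lemma}

\begin{lemma}[Amplification with bounded memory]\label{lem:amp}
Let $(\mathbb M,\varrho)$ be $\R$ or $\TT$ with its usual metric. Let $\mu\colon\R^d\to\mathbb M$
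and $z_0,\dots,z_{q-1}\in\mathbb M$ be such that every $\mu(x)$ is within $\frac1{64}$ of some
$z_i$. Let $\phi\colon\R^d\to\mathbb M$ be a random function with
\[
  \PR\big(\varrho(\phi(x),\mu(x))>\tfrac1{64}\big)\le\tfrac1{16}\qquad(x\in\R^d),
\]
and let every $\ind{\varrho(\phi,z_i)\le\frac1{32}}$ have cost $(N,S)$ with $N\ge1$. Then for every
$\gamma\in(0,1]$ there is a random function $G\colon\R^d\to[q]$ with
\[
  \PR\big(\varrho(z_{G(x)},\mu(x))>\tfrac1{16}\big)\le\gamma\qquad(x\in\R^d)
\]
such that every $\ind{G=i}$ has cost $(Cq^2\gamma^{-2/3}N,\,216S)$, with an absolute constant $C$.
\end{lemma}

\section{Accumulator representation of multilevel estimators}\label{sec:repr}

We first treat one expectation, in the following abstract setting. We then iterate the result
along~\eqref{eq:mild}.

\begin{setting}[An expectation with approximable integrand]\label{set:mean}
Let $\alpha\in(2,3]$, $A\in[1,\infty)$, $n,R,S\in\N$, and $M\colon(0,\infty)\to\N$. Let
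$Y,Y_0,\dots,Y_{n+11}$ be random functions $\R^d\to\R$ on a common probability space, and put
$\mu(x)=\E[Y(x)]$. Assume that $\abs Y\le R$ and that, for every $l\in\{0,\dots,n+11\}$,
\begin{equation}\label{eq:levels}
  \rn{Y_l-Y}\le2^{-l}
  \qquad\text{and}\qquad
  Y_l\text{ has split cost }(A2^{\alpha l},\,S2^l).
\end{equation}
Assume also that for every $\delta>0$ there is a random function $U_\delta$ with
$\rn{U_\delta-\mu}\le\delta$, each realization of which is a function of $M(\delta)$ queries.
\end{setting}

\subsection{Representation of one expectation}

In this subsection $C$ denotes absolute positive integers, $C_\alpha$ denotes constants depending
only on $\alpha$, and $D\ge1$ denotes constants depending only on $\alpha$, $R$, and $M$. Their
values may change from line to line. It will be essential that $D$ never enters a memory bound.

\begin{lemma}[Multilevel estimation modulo one]\label{lem:phase}
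In Setting~\ref{set:mean}, let $k\in\{0,\dots,n\}$. There is a random function
$\phi\colon\R^d\to\TT$ with
\begin{equation}\label{eq:phase}
  \PR\big(\abs{\phi(x)-2^k\mu(x)}_\TT>\tfrac1{64}\big)\le\tfrac1{16}\qquad(x\in\R^d)
\end{equation}
such that every Boolean function of $\phi$ has cost $\big((C_\alpha A+D)2^{\alpha k},\,CS2^k\big)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
If $k<R$, let $\phi=2^kU_\delta\bmod1$ with $\delta=2^{-R-8}$. Then~\eqref{eq:phase} follows from
Chebyshev's inequality, and Lemma~\ref{lem:comp}(iii) gives cost $(D,72)$. From now on let $k\ge R$
and put $\ell=k+11$.

\smallskip
\emph{Step 1: The estimator.}
Let $\bar Y_l$ be the multiple of $2^{-l}$ nearest to $Y_l$, let $\bar Y_{-1}=0$, and put
$\Delta_l=2^l(\bar Y_l-\bar Y_{l-1})$. Then $\Delta_l$ is integer-valued. Since
$\rn{\bar Y_l-Y}\le2^{1-l}$, we have
\begin{equation}\label{eq:Delta}
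  \rn{\Delta_0}\le R+2\le\ell+1,\qquad\rn{\Delta_l}\le6\quad(1\le l\le\ell).
\end{equation}
For $j\in\{0,\dots,\ell\}$ define the integers
\[
  Q_j=2^{11+\lceil j/2\rceil}(j+1),\qquad m_j=2^{j-11}Q_j(Q_j+1),\qquad P_j=2^8(j+1)^2.
\]
Let $\Sigma_j$ be the sum of $m_j$ copies of $\Delta_{\ell-j}$, all copies being independent. The
multilevel estimator $\widehat\mu=\sum_{j=0}^\ell2^{j-\ell}\Sigma_j/m_j$ has mean
$\E[\bar Y_\ell]$, and
\begin{equation}\label{eq:vernier}
  2^k\widehat\mu=\sum_{j=0}^\ell\frac{\Sigma_j}{Q_j(Q_j+1)}
  =\sum_{j=0}^\ell\Big(\frac{\Sigma_j}{Q_j}-\frac{\Sigma_j}{Q_j+1}\Big).
\end{equation}
For each $x$, the mean of $2^k\widehat\mu(x)$ is within $2^{k+1-\ell}=2^{-10}$ of $2^k\mu(x)$.
By~\eqref{eq:Delta}, its variance is at most
\[
  \sum_{j=0}^\ell\frac{2^{j-11}\rn{\Delta_{\ell-j}}^2}{Q_j^2}
  \le2^{-33}\sum_{j=0}^\ell\frac{\rn{\Delta_{\ell-j}}^2}{(j+1)^2}\le73\cdot2^{-33}.
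\]
Hence $\rn{2^k(\widehat\mu-\mu)}^2\le2^{-18}$, and
$\PR(2^k\abs{\widehat\mu(x)-\mu(x)}>2^{-7})\le\frac1{16}$.

To define $\phi$, start from $0\in\TT$. For $j=0,\dots,\ell$ in turn, add the two terms with index
$j$ on the right-hand side of~\eqref{eq:vernier}, and after each of the two additions round to the
nearest point of $P_j^{-1}\Z/\Z$. Let $\phi$ be the final value. The rounding errors sum to at most
$\sum_jP_j^{-1}\le2^{-7}$, which proves~\eqref{eq:phase}.

\smallskip
\emph{Step 2: The cost.}
Let $Q\in\{Q_j,Q_j+1\}$. Modulo one, the term $\pm\Sigma_j/Q$ depends only on $\Sigma_j\bmod Q$.
Each copy of $\Delta_l$ is the sum of an integer-valued function of a copy of $Y_l$ and, if
$l\ge1$, an integer-valued function of a copy of $Y_{l-1}$. By~\eqref{eq:levels} and at most $2m_j$
applications of Lemma~\ref{lem:add}, the function $\Sigma_j\bmod Q$ therefore has cost
\[
  \big(8m_jA2^{\alpha(\ell-j)},\ 2QS2^{\ell-j}\big).
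\]
Before and after the corresponding addition, the running value is encoded by an element of
$[P_j]$. We perform the addition and the rounding by Lemma~\ref{lem:comp}(i) with $p=Z=P_j$ and
$p'=Q$. Note that
\[
  P_j(Q_j+1)\le C(j+1)^32^{j/2}\le C2^j
  \qquad\text{and}\qquad
  m_j\le C(j+1)^24^j.
\]
The memory of each addition is thus at most $2P_jQS2^{\ell-j}\le CS2^k$. Since $\alpha>2$, the
total length is at most
\[
  C\sum_{j=0}^\ell\Big((j+1)^24^jA2^{\alpha(\ell-j)}+2^j\Big)\le C_\alpha A2^{\alpha k}.
\]
As $\phi$ has at most $P_\ell\le C2^k$ values, one more application of Lemma~\ref{lem:comp}(i)
evaluates any Boolean function of it within the asserted cost.
\end{proof}

\begin{proposition}[One expectation costs a constant factor of memory]\label{prop:mean}
In Setting~\ref{set:mean} there is a random function $V$ with $\rn{V-\mu}\le2^{-n}$ which has split
cost
\[
  \big((C_\alpha A+D)2^{\alpha n},\ CS2^n\big)
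\]
with at most $64R+2$ cases.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
\emph{Step 1: Amplified phases.}
For $k\in\{0,\dots,n\}$, apply Lemma~\ref{lem:amp} to the function from Lemma~\ref{lem:phase}, with
the $32$ points of $\frac1{32}\Z/\Z$ and with $\gamma=8^{k-n-1}$. We obtain a random function
$\phi_k\colon\R^d\to\frac1{32}\Z/\Z$ with
\begin{equation}\label{eq:good}
  \PR\big(\abs{\phi_k(x)-2^k\mu(x)}_\TT>\tfrac1{16}\big)\le8^{k-n-1}.
\end{equation}
Combining its $32$ indicators by Lemma~\ref{lem:comp}(i), we see that $32\phi_k\in[32]$ has cost
\begin{equation}\label{eq:phik}
  \big((C_\alpha A+D)4^{n-k}2^{\alpha k},\ CS2^k\big).
\end{equation}

\smallskip
\emph{Step 2: The fractional part.}
Put $\rho_n=\phi_n$. For $k=n-1,\dots,0$, let $\rho_k$ be the solution of $2\rho_k=\rho_{k+1}$ in
$\TT$ which is nearest to $\phi_k$. Then $\rho_k\in2^{k-n-5}\Z/\Z$ and
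$\abs{\rho_k-\phi_k}_\TT\le\frac14$. Each step is an application of Lemma~\ref{lem:comp}(i) with
$p=2^{n-k+4}$, $p'=32$, and $Z=2p$. By~\eqref{eq:phik} and $\alpha>2$, the function
$X=2^{n+5}\rho_0\in[2^{n+5}]$ has cost $((C_\alpha A+D)2^{\alpha n},CS2^n)$.

Fix $x$, write $\epsilon_k=\abs{\rho_k-2^k\mu}_\TT$, and call $k$ good if
$\abs{\phi_k-2^k\mu}_\TT\le\frac1{16}$. If $k$ is good, then $\epsilon_k\le\frac5{16}$. Suppose in
addition that $k<n$ and $\epsilon_{k+1}\le\frac5{16}$. One of the two candidates for $\rho_k$ is at
distance $\epsilon_{k+1}/2$ from $2^k\mu$, and hence at distance at most $\frac7{32}<\frac14$ from
$\phi_k$. The candidates are antipodal, so this one is chosen and $\epsilon_k=\epsilon_{k+1}/2$.

It follows that $\epsilon_0\le\frac5{16}2^{-k}$ whenever $0,\dots,k$ are all good. In particular,
$\epsilon_0\le\frac582^{-k}$ if $k$ is the smallest index which is not good; for $k=0$ this holds
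trivially. With~\eqref{eq:good} we obtain
\begin{equation}\label{eq:frac}
  \E[\epsilon_0^2]\le\frac{25}{256}\,4^{-n}+\frac{25}{64}\sum_{k=0}^n8^{k-n-1}4^{-k}
  \le\frac{50}{256}\,4^{-n}\le\frac{4^{-n}}5.
\end{equation}

\smallskip
\emph{Step 3: The integer part.}
Let $z_0,\dots,z_{q-1}$ be the points of $\frac1{32}\Z$ in $[-R-\frac1{64},R+\frac1{64}]$, so that
$q\le64R+2$. Apply Lemma~\ref{lem:amp} on $\R$ with $\phi=U_{1/256}$ and
$\gamma=4^{-n}/(5(2R+1)^2)$. Its hypotheses hold with cost $(D,72)$, by Chebyshev's inequality and
Lemma~\ref{lem:comp}(iii). We obtain a function $G$ whose indicators have cost $(D2^{4n/3},C)$. Let
$V$ be the real number in $[z_G-\frac12,z_G+\frac12)$ which equals $\rho_0$ modulo one. This is a
function of $(G,X)$, and Definition~\ref{def:split} with $p=2^{n+5}$ gives the asserted split cost.

If $\abs{z_G-\mu}\le\frac1{16}$, then $\abs{V-\mu}\le\frac9{16}$, and therefore
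$\abs{V-\mu}\le2\abs{V-\mu}_\TT=2\epsilon_0$. In every case $\abs{V-\mu}\le2R+1$.
By~\eqref{eq:frac},
\[
  \E\big[\abs{V(x)-\mu(x)}^2\big]\le\tfrac45\,4^{-n}+(2R+1)^2\gamma=4^{-n}.\qedhere
\]
\end{proof}

\subsection{The cost recursion}

\begin{proposition}[Cost recursion]\label{prop:rec}
Assume Setting~\ref{set:pde} and let $\alpha\in(2,3]$. There are $S_*\in\N$, depending only on
$\alpha$ and $LT$, and $C_*\in(0,\infty)$, depending only on $\alpha,T,L,B$, such that for every
$n\in\N_0$ there is a random function $V$ with $\rn{V-u_T}\le2^{-n}$ which has split cost
$(C_*2^{\alpha n},S_*2^n)$ with at most $C_*$ cases.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
Put $R=\lceil2\max\{R_0,T(B+LR_0)\}\rceil$, take $M$ from Lemma~\ref{lem:coarse}, and fix the
constants $C,C_\alpha,D$ of Proposition~\ref{prop:mean}. Choose an integer $\kappa\ge12$, depending
only on $\alpha$, such that
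\begin{equation}\label{eq:Gamma}
  \Gamma:=2^\kappa\ge\max\{8C_\alpha+1,\,2C\}.
\end{equation}
Let $K=\lceil2\Gamma LT\rceil$, $t_k=kT/K$, $I_0=\{0\}$, and $I_k=(t_{k-1},t_k]$ for $1\le k\le K$.

For $t\in[0,T]$, take the estimator of Lemma~\ref{lem:coarse} with $\delta=\frac12$, truncate it to
$[-R,R]$, and round it to the nearest integer. The result $V_{t,0}$ satisfies
$\rn{V_{t,0}-u(t,\cdot)}\le1$. Take $G=V_{t,0}+R$, $X=0$, and $p=1$ in Definition~\ref{def:split}.
After enlarging $D$, Lemma~\ref{lem:comp}(iii) shows that $V_{t,0}$ has split cost $(D,72)$ with
$2R+1$ cases.

We claim that for all $k\in\{0,\dots,K\}$, $n\in\N_0$, and $t\in I_k$ there is a random function
$V_{t,n}$ such that
\begin{equation}\label{eq:claim}
  \rn{V_{t,n}-u(t,\cdot)}\le2^{-n}
  \quad\text{and}\quad
  V_{t,n}\text{ has split cost }\big(\Gamma^{k+1}D\,2^{\alpha n},\ 72\,\Gamma^{k+1}2^n\big)
\end{equation}
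with at most $64R+2$ cases. We use induction on $k$ and, for fixed $k$, induction on $n$. The case
$n=0$ has been treated. For $n\ge1$ it suffices, by Proposition~\ref{prop:mean}
and~\eqref{eq:Gamma}, to verify Setting~\ref{set:mean} with
\[
  \mu=u(t,\cdot),\qquad A=8\,\Gamma^kD,\qquad S=144\,\Gamma^k.
\]
The functions $U_\delta$ are provided by Lemma~\ref{lem:coarse}.

For $k=0$, let $\vartheta$ have law $\pi$ and put $Y_l=Y=B\sg(\mathfrak g(\vartheta,\cdot))$. This
is a function of one query and has split cost $(3,4)$.

For $k\ge1$, put $r=t_{k-1}$. Let $\mathfrak b$ be a fair coin, let $\tau$ be uniformly distributed
on $(r,t]$, and let $\zeta$ be a standard normal vector in $\R^d$. Take them independent of each
other and of the estimators constructed so far. Define
\[
  Y(x)=\begin{cases}
    2\,u(r,x+\sqrt{t-r}\,\zeta),&\mathfrak b=0,\\
    2(t-r)\,f\big(u(\tau,x+\sqrt{t-\tau}\,\zeta)\big),&\mathfrak b=1.
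  \end{cases}
\]
Then $\abs Y\le R$, and $\E[Y]=u(t,\cdot)$ by~\eqref{eq:mild}. With $l'=\max\{l-\kappa,0\}$, define
\[
  Y_l(x)=\begin{cases}
    2\,V_{r,l+1}(x+\sqrt{t-r}\,\zeta),&\mathfrak b=0,\\
    2(t-r)\,f\big(V_{\tau,l'}(x+\sqrt{t-\tau}\,\zeta)\big),&\mathfrak b=1.
  \end{cases}
\]
These estimators are available, because $r\in I_{k-1}$, $\tau\in I_k$, and $l'\le n-1$ for
$l\le n+11$. Conditionally on $(\mathfrak b,\tau,\zeta)$, the root mean square of $Y_l(x)-Y(x)$ is
at most $2\cdot2^{-l-1}$ if $\mathfrak b=0$, and at most
$2L(t-r)2^{-l'}\le2^{-\kappa-l'}\le2^{-l}$ if $\mathfrak b=1$. Hence $\rn{Y_l-Y}\le2^{-l}$.

Each realization of $Y_l$ is a function of a translate of a realization of $V_{r,l+1}$ or of
$V_{\tau,l'}$. It therefore has split cost
\[
  \begin{cases}
    (2^\alpha\Gamma^kD\,2^{\alpha l},\ 144\,\Gamma^k2^l),&\mathfrak b=0,\\
    (\Gamma^{k+1-\alpha}D\,2^{\alpha l},\ 72\,\Gamma^k2^l),&\mathfrak b=1,\ l>\kappa,\\
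    (D,\ 72),&\mathfrak b=1,\ l\le\kappa.
  \end{cases}
\]
This proves~\eqref{eq:levels} and hence~\eqref{eq:claim}. The proposition follows with
$V=V_{T,n}$ and $S_*=72\,\Gamma^{K+1}$.
\end{proof}

The next step uses that $S_*$ does not depend on $B$.

\begin{proposition}[A program within the range of the solution]\label{prop:program}
Assume Setting~\ref{set:pde} and let $\xi,\eta\in(0,1]$. There is $C\in[1,\infty)$, depending only
on $T,L,B,\xi,\eta$, with the following property. For every Borel probability measure $\nu$ on
$\R^d$ and every $h\in(0,1/C]$ there are $s_0\in\R$, $S\in\N$, and a function $X$ of cost
$(Ch^{-(2+\xi)},S)$ such that $s_0+h[S]\subseteq\GG_{h,\eta}$ and
\begin{equation}\label{eq:program}
  \norm{u_T-(s_0+hX)}_{L^2(\nu)}\le\norm{\dist(u_T,h\Z)}_{L^2(\nu)}+\tfrac12\eta h.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:program}]
Let $\alpha=2+\xi$, take $S_*$ from Proposition~\ref{prop:rec}, and put $\lambda=128S_*\eta^{-2}$.
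Let $h\le1/\lambda$, put $\delta=\eta h/4$, and choose $n\in\N_0$ with
$\lambda\delta/2<2^{-n}\le\lambda\delta$. The function $\lambda u$ is the mild solution for the
data $\lambda g$ and $\lambda f(\cdot/\lambda)$. These satisfy Setting~\ref{set:pde} with the same
$T$, $L$, and queries, and with $\lambda B$ in place of $B$. Apply Proposition~\ref{prop:rec} to
them and divide the estimator by $\lambda$. By Tonelli's theorem, one of its realizations $V$
satisfies $\norm{V-u_T}_{L^2(\nu)}\le\delta$. It has split cost $(Ch^{-\alpha},S_*2^n)$ with at
most $C$ cases, and
\begin{equation}\label{eq:small}
  S_*2^n\le\frac{2S_*}{\lambda\delta}=\frac{\eta}{16h}.
\end{equation}

Put $s_0=h\lfloor\inf u_T/h\rfloor$ and $Z=\lceil\sup u_T/h\rceil-\lfloor\inf u_T/h\rfloor+1$. Let
$s_0+hX$ be the point of $s_0+h[Z]$ nearest to $V$. This set contains a multiple of $h$ nearest to
$u_T(x)$ for every $x$, so
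\[
  \abs{u_T-(s_0+hX)}\le\dist(u_T,h\Z)+2\abs{V-u_T}.
\]
This proves~\eqref{eq:program}. Since $X$ is a function of $V$, Lemma~\ref{lem:write} shows that it
has cost $(Ch^{-\alpha},S)$ with $S=Z+8S_*2^n$, after enlarging $C$. Finally, $h\le\eta/2$
and~\eqref{eq:small} give $s_0\ge\inf u_T-\eta$ and
$s_0+h(S-1)\le\sup u_T+h+\eta/2\le\sup u_T+\eta$.
\end{proof}

\section{Main theorem}

\begin{theorem}[One accumulator of the size of the answer suffices]\label{thm:main}
Let $a$ be sigmoidal, let $T,L,B\in(0,\infty)$, and let $\xi,\eta\in(0,1]$. There is
$C\in[1,\infty)$, depending only on these data, with the following property. Let $d\in\N$ and
$g\in\cB_d(B)$, let $f\colon\R\to\R$ satisfy $\Lip(f)\le L$ and $\abs{f(0)}\le B$, and let $u$ be
the mild solution of~\eqref{eq:pde}. Let $\nu$ be a Borel probability measure on $\R^d$, let
$h\in(0,1/C]$, and put $\GG=h\Z\cap[\inf u_T-\eta,\sup u_T+\eta]$.
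\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em,itemsep=3pt,topsep=3pt]
\item There is an accumulator ResNet $\Psi$ of length at most $Ch^{-(2+\xi)}$, with $s_0\in\GG$,
such that both $\Phi=\Real_a(\Psi)$ and $\Phi=\Real_a^\GG(\Psi)$ satisfy
\begin{equation}\label{eq:main}
  \norm{u_T-\Phi}_{L^2(\nu)}\le\norm{\dist(u_T,h\Z)}_{L^2(\nu)}+\eta h\le\big(\tfrac12+\eta\big)h.
\end{equation}
\item Assume in addition that $\nu$ is Lebesgue measure on $[0,1]^d$, that $1/h$ is a power of two,
and that $\sup_{r\in\R}\abs r\,\abs{\widetilde a(r)-\ind{r>0}}<\infty$. Then all weights of $\Psi$
can be chosen as binary numbers with at most $C\log(2d/h)$ digits.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Below, $C$ denotes constants depending only on $a,T,L,B,\xi,\eta$. Take $s_0$, $S$, $X$, and a
program for $X$ from Proposition~\ref{prop:program}. Every query has the form
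$\ind{\langle w,x\rangle+b>0}$. An instruction with $\abs c\ge S$ or $\theta\ge S$ never changes
the value and can be deleted. We may therefore assume $h\abs c\le C$ and $h\theta\le C$ throughout.
Let $n$ be the length of the program and let $\sigma_k(x)$ be its value after $k$ instructions.
By~\eqref{eq:program}, it suffices to bring both realizations within $\eta h/2$ of $s_0+h\sigma_n$
in $L^2(\nu)$.

For $\Lambda\ge1$, replace each instruction by a block according to
\begin{equation}\label{eq:blocks}
\begin{aligned}
  \Read\big(c,\ind{\langle w,\cdot\rangle+b>0}\big)&\colon\quad
     s\mapsto s+hc\,\widetilde a\big(\Lambda(\langle w,x\rangle+b)-\sqrt\Lambda\big),\\
  \Test(c,\theta)&\colon\quad
     s\mapsto s+hc\,\widetilde a\big(\Lambda\big(\tfrac{s-s_0}h-\theta+\tfrac12\big)\big).
\end{aligned}
\end{equation}
Both blocks have the form~\eqref{eq:net}. Fix $x$ and let $\Lambda\to\infty$. If
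$s_{k-1}\to s_0+h\sigma_{k-1}$, then the argument of $\widetilde a$ in block $k$ tends to $+\infty$
when the indicator in the $k$th instruction is one, and to $-\infty$ when it is zero. Hence
$s_k\to s_0+h\sigma_k$. Since $s_0+h\sigma_k\in\GG$, the same induction applies to the rounded
recurrence. Both realizations are bounded uniformly in $x$ and $\Lambda$, because $a$ is bounded.
Dominated convergence now proves~(i).

For~(ii), we normalize the queries. If a query is constant on the cube, we take $w=0$ and $b=\pm1$.
Otherwise we scale it so that $\max_i\abs{w_i}=1$, and then $\abs b\le d$. For a large constant
$C_1$, let $\gamma=h^2/(C_1(n+1)^3)$, and let $\Lambda$ be the least power of two above
$C_1d(n+1)/(h\gamma^2)$. Round every weight of the blocks~\eqref{eq:blocks} to a multiple of
$1/\Lambda$.

Let $\mathcal N$ be the set of points of the cube at which $\abs{\langle w,x\rangle+b}<\gamma$ for
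some query of the program. It has measure at most $2n\gamma$. Let $x\in[0,1]^d\setminus\mathcal N$,
and suppose that $\abs{s_{k-1}-s_0-h\sigma_{k-1}}\le h/4$. The rounding of the weights changes the
argument of the activation in block $k$ by at most $(d+C)/\Lambda\le1$. That argument thus has the
correct sign and modulus at least $\Lambda\gamma/2$. By the assumption on $a$, the increment of
block $k$ differs from $h(\sigma_k-\sigma_{k-1})$ by at most $C/(\Lambda\gamma)$.

For large $C_1$ we have $Cn/(\Lambda\gamma)\le\eta h/4$. By induction, outside $\mathcal N$ the
exact recurrence stays within $\eta h/4$ of $s_0+h\sigma_k$, and the rounded recurrence equals
$s_0+h\sigma_k$. On $\mathcal N$ both realizations are bounded by $C(n+1)$, so this set contributes
at most $C(n+1)\sqrt{2n\gamma}\le\eta h/4$ to the $L^2$-error. Finally, all weights are multiples
of $1/\Lambda$ of modulus at most $C\Lambda d/h$, and $\Lambda\le C(d/h)^C$. This proves~(ii).
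\end{proof}

The condition on $a$ in part~(ii) holds for every monotone sigmoidal function which approaches its
limits at an integrable rate. It therefore covers the admissible activations
of~\cite[Lemma~4.3]{MS}.

\section{Consequences and examples}

The next proposition shows that the exponent $2$ is optimal already for the linear equation. Its
proof, which adapts standard orthogonality and packing arguments, is in Appendix~\ref{app:lower}.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $T,B\in(0,\infty)$ and $f=0$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em,itemsep=2pt,topsep=2pt]
\item There is $c>0$ with the following property. For $n\in\N$, let $d=2n$ and let $\nu$ be the
standard Gaussian measure on $\R^d$. Then there is $g\in\cB_d(B)$ such that
$\norm{u_T-\Phi}_{L^2(\nu)}\ge c\,n^{-1/2}$ for every Borel function $\Phi$ of $n$ linear forms of
$x$.
\item For all $C,\kappa>0$ and $\beta\in(0,2)$ there are $d\in\N$ and $\varepsilon\in(0,1]$ such
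that $\{u_T\colon g\in\cB_d(B)\}$ cannot be covered by $\exp(Cd^\kappa\varepsilon^{-\beta})$ balls
of radius $\varepsilon$ in $L^2([0,1]^d)$.
\end{enumerate}
\end{proposition}

An accumulator ResNet of length $n$ reads only $n$ linear forms of $x$. By~(a),
Theorem~\ref{thm:main}(i) therefore fails for every exponent below $2$, whatever the activation and
the weights. By~(b), part~(ii) fails for every exponent below $2$ even if an arbitrary power of $d$
is allowed in the length.

\begin{remark}[The number of accumulator values is sharp]\label{rem:states}
Let $d=1$, $f=0$, and $g=\tanh$. Then $u_T$ is an increasing bijection from $\R$ onto $(-1,1)$, and
we can choose $\nu$ so that $u_T$ is uniformly distributed. The uniform quantizer is optimal for
this distribution, so every function with at most $S$ values has error at least $1/(\sqrt3\,S)$.
Theorem~\ref{thm:main} uses at most $(2+2\eta)/h+1$ values and has error at most
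$(1/\sqrt{12}+\eta+o(1))h$ as $h\to0$. For a given error, its number of values is thus within a
factor $1+O(\eta)+o(1)$ of the number needed merely to write down the output.
\end{remark}

\begin{remark}[Ridge sums and the Allen--Cahn equation]
Take $\eta=\frac12$ and $h=\min\{\varepsilon,1/C\}$. By Lemma~\ref{lem:ridge}, the data
of~\cite[Theorem~5.1(ii)]{MS} then admit ResNets with error at most $\varepsilon$ and at most
$C d^2\varepsilon^{-(2+\xi)}$ parameters in the count of~\cite{MS}.

As an example, let $f(v)=v-v^3$ and $g(x)=\sum_{j=1}^Jc_j\tanh(\langle w_j,x\rangle+b_j)$, with
arbitrary $J$ and $\sum_j\abs{c_j}\le1$. The comparison principle gives $\abs u\le1$, so we may set
$f=0$ outside $[-1,1]$ and take $L=2$ and $B=3$. Choose $\eta=1/500$ and $h=(1+2\eta)2^{1-m}$. For
large $m$ the grid has at most $2^m$ points. Thus an accumulator of $m$ bits and
$C2^{(2+\xi)m}$ neurons give an error of at most $1.01\cdot2^{-m}$, in every dimension.
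\end{remark}

\begin{remark}[ReLU networks]
The function $r\mapsto\max\{r+1,0\}-\max\{r,0\}$ is sigmoidal. Hence Theorem~\ref{thm:main} also
holds for ReLU ResNets with two neurons per block.
\end{remark}

Finally, one accumulator suffices for the general data of~\cite[Theorem~5.1(i)]{MS} when the
activation is sigmoidal. The residual branches now contain the surrogates of the initial value.

\begin{corollary}[General initial values]\label{cor:general}
Let $a$ be sigmoidal, let $f$ be Lipschitz continuous, and let $T,B,p\in(0,\infty)$. For $d\in\N$
and $\delta\in(0,1]$, let $g_d\in C(\R^d,\R)$, and let $g_{d,\delta}$ be realized by a feedforward
network with activation $a$ and at most $Bd^p\delta^{-p}$ parameters. Assume that
\[
  \abs{g_d(x)}\le B(1+\norm x)^p,\qquad
  \abs{g_d(x)-g_{d,\delta}(x)}\le B\delta d^p(1+\norm x)^p\qquad(x\in\R^d).
\]
Let $u_d$ be the at most polynomially growing mild solution of~\eqref{eq:pde} with initial value
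$g_d$. Then there is $C$ such that, for all $d\in\N$ and $\varepsilon\in(0,1]$, some ResNet with
state $(x,s)\in\R^{d+1}$, identity shortcuts, branches which change only $s$, and at most
$C(d/\varepsilon)^C$ parameters approximates $u_d(T,\cdot)$ within $\varepsilon$ in
$L^2([0,1]^d)$. This remains true if $s$ is rounded after every block to a suitable grid with at
most $C(d/\varepsilon)^C$ points.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Let $H\ge\max\{1,\abs{f(0)}\}$, let $\widetilde g$ be the truncation of $g_{d,1/H}$ to $[-H,H]$,
and let $\widetilde u$ be the mild solution with initial value $\widetilde g$. Then
$\abs{g_d-\widetilde g}\le g_d^2/H+\abs{g_d-g_{d,1/H}}$. Gr\"onwall's inequality, applied to
$t\mapsto\E[\abs{u_d-\widetilde u}(t,x+\mathbf W_{T-t})]$, gives
\[
  \abs{u_d(T,x)-\widetilde u(T,x)}
  \le e^{\Lip(f)T}\,\E\big[\abs{g_d-\widetilde g}(x+\mathbf W_T)\big]\le Cd^{2p}/H
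  \qquad(x\in[0,1]^d).
\]
This is at most $\varepsilon/2$ for a suitable $H$ of order $d^{2p}/\varepsilon$.

The function $\widetilde u/H$ falls under Setting~\ref{set:pde} with $B=1$, the nonlinearity
$f(H\,\cdot)/H$, the uniform distribution $\pi$ on $(-1,1)$, and
$\mathfrak g(\vartheta,x)=g_{d,1/H}(x)/H-\vartheta$. Apply Proposition~\ref{prop:program} with
$\xi=1$, $\eta=\frac12$, and $h=\varepsilon/(2CH)$, where $C$ is the constant of that proposition.
Convert the program as in~\eqref{eq:blocks}, with $\mathfrak g(\vartheta,x+z)$ in place of
$\langle w,x\rangle+b$. The proof of Theorem~\ref{thm:main}(i) gives an error of at most $h$, with
or without rounding. Each branch is a single neuron, or a shifted surrogate followed by one neuron.
Rescaling the accumulator and the grid by $H$ completes the proof.
\end{proof}

\section{Conclusion}

The nesting in the Picard recursion does not force a ResNet to keep a stack. By
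Theorem~\ref{thm:main}, a single accumulator which is barely larger than the output can carry the
whole computation, with one neuron per block and a dimension-independent number of blocks whose
exponent is arbitrarily close to the optimal value $2$. We do not know how small the factor
$h^{-\xi}$ can be made at this memory, or whether the same memory suffices for gradient-dependent
nonlinearities.

\appendix

\section{Proofs of the auxiliary estimates}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
We use plain nested Monte Carlo sampling. Fix $m\in\N$, let $U_0=0$, and define
\[
  U_{k+1}(t,x)=\frac1m\sum_{i=1}^m\Big[B\sg\big(\mathfrak g(\vartheta_i,x+\sqrt t\,\zeta_i)\big)
   +t\,f\big(U_k^i(t\mathfrak u_i,\,x+\sqrt{t-t\mathfrak u_i}\,\zeta_i)\big)\Big].
\]
Here $\vartheta_i$ has law $\pi$, $\zeta_i$ is standard normal, $\mathfrak u_i$ is uniform on
$[0,1]$, $U_k^i$ is a copy of $U_k$, and all of these are independent. Each realization of
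$U_k(t,\cdot)$ is a function of at most $(2m)^k$ queries.

If $U_k^i$ is replaced by $u$, then the summands are independent, have mean $u(t,x)$, and are
bounded by $R_1=B+T(B+LR_0)$. Hence
\[
  \E\big[\abs{U_{k+1}-u}^2(t,x)\big]
  \le\frac{2R_1^2}m+2L^2T\int_0^t\E\big[\abs{U_k-u}^2(\tau,x+\mathbf W_{t-\tau})\big]\,d\tau,
\]
where $\mathbf W$ is independent of $U_k$. Induction on $k$ yields
\[
  \E\big[\abs{U_k-u}^2(t,x)\big]\le\Big(\frac{4R_1^2}m+2^{-k}R_0^2\Big)e^{4L^2Tt}.
\]
This is at most $\delta^2$ once $m$ and $k$ are large in terms of $\delta,T,L,B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Let $r$ be the least integer with $8^r\ge25q/\gamma$. For $i\in[q]$, take $r2^r$ independent copies
of $\ind{\varrho(\phi,z_i)\le\frac1{32}}$ and arrange them in $2^r$ groups of size $r$. Let $H_i=1$
if some group consists only of ones, and $H_i=0$ otherwise. Let $G$ be the least $i\le q-2$ with
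$H_i=1$, and let $G=q-1$ if there is no such index.

Fix $x$. If $\varrho(z_i,\mu(x))>\frac1{16}$, then each copy equals one with probability at most
$\frac1{16}$, so $\PR(H_i(x)=1)\le2^r16^{-r}=8^{-r}$. For an index $i_0$ with
$\varrho(z_{i_0},\mu(x))\le\frac1{64}$, each copy equals one with probability at least
$\frac{15}{16}$. Using $e^{-y}\le24y^{-4}$ for $y>0$, we obtain
\[
  \PR(H_{i_0}(x)=0)\le\exp\big(-(15/8)^r\big)\le24\cdot8^{-r}.
\]
If none of these events occurs, then $H_{G(x)}(x)=1$ and hence
$\varrho(z_{G(x)},\mu(x))\le\frac1{16}$. The failure probability is thus at most
$(q+24)8^{-r}\le\gamma$.

Each $\ind{G=i}$ is a conjunction of at most $q$ of the functions $H_j$ and their negations. Three
applications of Lemma~\ref{lem:comp}(ii) give cost $(343\,q\,r2^rN,\,216S)$, and
$r2^r\le4^r\le(200q/\gamma)^{2/3}$.
\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

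\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For $t\ge0$, let $\psi_t(r)=\frac B3(1+t)^{-1/2}\exp(-r^2/(2+2t))$. This is the one-dimensional
heat flow of $\psi_0$, and $\sup\abs{\psi_0}+\TV(\psi_0)=B$. By Lemma~\ref{lem:ridge}, every
average of finitely many functions $\pm\psi_0(\langle w,\cdot\rangle+b)$ lies in $\cB_d(B)$.

\smallskip
\emph{Part (a).}
Let $g(x)=\frac1d\sum_i\psi_0(x_i)$, so that $u_T(x)=\frac1d\sum_i\psi_T(x_i)$. We may assume
$\Phi\in L^2(\nu)$. Let $\Pi$ be the orthogonal projection onto the common kernel of the $n$ linear
forms, let $r\ge n$ be its rank, and put $H(x)=r-\norm{\Pi x}^2$. Under $\nu$, the function $H$ is
independent of $\Phi$, has mean zero, and has norm $\sqrt{2r}$.

For a standard normal variable $\zeta$, the number $c_0=\E[\psi_T(\zeta)(1-\zeta^2)]$ is positive,
because $\psi_T(\zeta)$ is a strictly decreasing function of $\zeta^2$. Expanding
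$\norm{\Pi x}^2$ gives $\int\psi_T(x_i)H\,d\nu=c_0\Pi_{ii}$. Therefore
\[
  \sqrt{2r}\,\norm{u_T-\Phi}_{L^2(\nu)}\ge\int(u_T-\Phi)H\,d\nu=\frac{c_0r}{d}.
\]
Since $d=2n$ and $r\ge n$, the error is at least $c_0/\sqrt{8n}$.

\smallskip
\emph{Part (b).}
Fix $k\in\N$ with $k(1-\beta/2)>\kappa$, and choose $b\in\R$ with $\psi_{kT}^{(k)}(b)\ne0$. For
$I\subseteq\{1,\dots,d\}$ with $\abs I=k$, put
\[
  v_I(t,x)=2^{-k}\sum_{\sigma\in\{\pm1\}^I}\Big(\prod_{i\in I}\sigma_i\Big)\,
  \psi_{kt}\Big(b+\sum_{i\in I}\sigma_i\big(x_i-\tfrac12\big)\Big).
\]
This function solves the heat equation. It is odd in $x_i-\frac12$ for each $i\in I$ and does not
depend on the other coordinates. The $m=\binom dk$ functions $v_I(T,\cdot)$ are therefore
orthogonal in $L^2([0,1]^d)$, with a common norm $c_k$ which does not depend on $d$. We have
$c_k>0$, because the mixed derivative $(\prod_{i\in I}\partial_i)v_I(T,\cdot)$ equals
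$\psi_{kT}^{(k)}(b)$ at the center of the cube.

For every sign vector $\tau\in\{\pm1\}^m$, the solution $\frac1m\sum_I\tau_Iv_I$ has its initial
value in $\cB_d(B)$. If two sign vectors differ in $j$ places, the corresponding solutions are at
distance $2c_k\sqrt j/m$ at time $T$. Put $\varepsilon=c_k/(2\sqrt m)$. Two of these solutions can
lie in one ball of radius $\varepsilon$ only if $j\le m/4$. By Hoeffding's inequality, such a ball
contains at most a fraction $e^{-m/8}$ of them. Every cover thus needs at least $e^{m/8}$ balls.
By the choice of $k$, we have $Cd^\kappa\varepsilon^{-\beta}=O(d^\kappa m^{\beta/2})=o(m)$ as
$d\to\infty$, which proves the assertion.
\end{proof}

\end{document}
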